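# Identifiability of the Distribution of a Random Absorption Field from a Single Mean Output in Perforated Planar Media with Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entire distribution of a random absorption coefficient in a diffusion equation is shown to be determined by one scalar sequence of population means. The medium is a flat two dimensional torus with smooth, positively curved holes that obstruct every straight line. The diffusivity is a known constant and the input is a nonzero uniform boundary flux. The output is sampled at equal time steps at one point, which may be almost any point of the medium. The coefficient may be any smooth nonnegative random field satisfying moment conditions. If the diffusivity is a random constant in a compact interval, the joint distribution is determined by the mean output on an open set where the absorption is known. Consistency of nonparametric least squares estimation on compact parameter sets follows. The method also shows that, on a closed negatively curved manifold with simple length spectrum, the expected heat trace determines the distribution of a random potential of the same class.

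*Keywords*: Distribution estimation, Random parameters, Identifiability, Parabolic systems, Dispersing billiards.

## 1. Introduction

In a population model for a diffusion process, all individuals obey the same equation, but its coefficients vary at random from one individual to the next. Motivated by a transdermal alcohol biosensor, Sirlanci, Luczak and Rosen [21] estimate the distribution of such coefficients by fitting the expected output to pooled data. They then use the fitted distribution to produce credible bands for individuals. This presupposes that the mean output determines the distribution. In [21] that property is hypothesis (e) of the consistency theorem. It remains a hypothesis in the nonparametric theory of [1], which builds on the framework of Banks and Thompson [3].

There is reason to doubt it. The mean output is one function of time, while the unknown is a measure, possibly on a function space. Cârstea [6] showed that the whole expected Dirichlet-to-Neumann map of an elliptic equation need not determine even the mean of a random potential. He also showed that the expected interior Green's operator determines the pointwise mean and variance, and the distribution in certain finite dimensional models. Other results recover the support of a random inclusion from mean boundary data [4], or the principal symbol of a Gaussian covariance from scattering data [15].

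We prove that the property does hold, in infinite dimensions, for an explicit class of systems with boundary input. Consider $x_t=D\Delta x-qx$ in a periodic planar medium with dispersing holes and finite horizon. Let $D$ be known, and let $q\ge0$ be a smooth random field satisfying the moment conditions (2.1). Then the sampled mean output at almost any single point determines the distribution of $q$ (Theorem 5.1). No parametric form, independence or analyticity is assumed, and the result holds for every such medium. Theorem 5.2 allows $D$ to be random, at the price of observing on an open set where $q$ is known.

Theorem 6.1 applies the method to closed negatively curved manifolds with simple length spectrum. There Guillemin and Kazhdan [11] and Croke and Sharafutdinov [8] proved that the spectrum determines a potential. We show that the *expected* spectrum determines the *distribution* of a random potential.

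The mechanism is as follows. The mean output determines a mean wave signal. Its singularities contain, up to terms of lower degree, the moments of $\int_\gamma q$ for each reflected ray $\gamma$ that reaches the sensor. This is information about one ray at a time. Because the billiard is chaotic, however, one long ray can follow several prescribed trajectories in any prescribed proportions. The moments along single rays therefore contain joint moments along different trajectories, and these determine all correlation functions of $q$.

We borrow from three lines of work: 1) the use of geometric optics to obtain line integrals of a potential, as in [18], together with propagation of singularities [17]; 2) the theory of dispersing billiards [7, 20], with the ideas of Livšic [16] and Katok [14] on cohomological equations and shadowing; and 3) the Fourier argument of [11], with the fact that convex obstacles contribute a boundary term of favorable sign [10, 13].

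Section 2 gives an abstract uniqueness theorem. Section 3 describes the parabolic system, and Section 4 collects the facts we need about billiards. Identifiability and consistency are proved in Section 5. Section 6 contains examples, including closed manifolds, and Section 7 records what remains open.

We write $\langle m,f\rangle=\int f\,dm$, and $C$ denotes a constant that may change from line to line.

## 2. Identification of Random Fields from Averaged Data

Let $X$ be a compact Riemannian manifold, possibly with boundary. Let $Q=\{q\in C^\infty(X):q\ge0\}$, with the $C^\infty$ topology. A finite signed Borel measure $P$ on $Q$ is *admissible* if
$$
\int\|q\|_{C^k}^n\,d|P|<\infty\ \text{ for all }k,n,\qquad \int e^{\varepsilon\|q\|_\infty}\,d|P|<\infty\ \text{ for some }\varepsilon>0. \tag{2.1}
$$
Compactly supported measures are admissible, and so is the difference of two admissible measures.

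A *polynomial* on $C^\infty(X)$ is a finite sum of continuous multilinear forms evaluated on the diagonal. For a measure $m$ on $X$ put
$$
\|m\|_*=\sup\{\langle m,f\rangle:\|f\|_{C^1}\le1\}.
$$
Positive measures of bounded mass form a compact set in this norm.

**Theorem 2.1.** *Let $P$ be admissible, and let $\Gamma$ and $\mathcal C$ be sets of finite positive measures on $X$. Suppose that:*

**A.** *For each $m\in\Gamma$ and $n\ge0$ there is a polynomial $R$ of degree less than $n$ (zero if $n=0$) with $\int(\langle m,q\rangle^n+R(q))\,dP=0$.*

**B.** *Every finite positive linear combination of elements of $\mathcal C$ is a $\|\cdot\|_*$-limit of positive multiples of elements of $\Gamma$.*

**C.** *If $f\in C^\infty(X)$ and $\langle m,f\rangle=0$ for all $m\in\mathcal C$, then $f=0$.*

*Then $P=0$.*

*Proof.* We show by induction that the smooth functions
$$
M_n(\eta_1,\dots,\eta_n)=\int q(\eta_1)\cdots q(\eta_n)\,dP
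$$
vanish. By B and C the set $\Gamma$ is nonempty, so A gives $M_0=0$.

Suppose that $M_k=0$ for $k<n$. By the kernel theorem, a continuous $k$-linear form is a continuous functional on $C^\infty(X^k)$. The integral of its diagonal against $P$ is the value of that functional at $M_k$. Hence every polynomial of degree less than $n$ has integral zero.

By A, the function $\Psi(m)=\int\langle m,q\rangle^n\,dP$ vanishes on $\Gamma$. It is homogeneous and $\|\cdot\|_*$-continuous. So B gives $\Psi(t_1m_1+\dots+t_nm_n)=0$ for all $m_i\in\mathcal C$ and $t_i>0$. The coefficient of $t_1\cdots t_n$ yields
$$
\int\langle m_1,q\rangle\cdots\langle m_n,q\rangle\,dP=0 .
$$
Apply C to the smooth function $\eta\mapsto\int q(\eta)\langle m_2,q\rangle\cdots\langle m_n,q\rangle\,dP$. This allows us to replace $m_1$ by any point mass. Treating the other factors in turn gives $M_n=0$.

By (2.1), the image of $P$ under $q\mapsto(q(\eta_1),\dots,q(\eta_k))$ has a Fourier transform that is analytic near $\mathbb R^k$. Its Taylor series at zero vanishes, so this image is zero. Point evaluations generate the Borel $\sigma$-algebra of $Q$, and therefore $P=0$. ∎

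## 3. Parabolic Systems with Boundary Input in a Perforated Medium

Let $\Omega$ be a flat two dimensional torus with finitely many holes removed. We assume:

i. **Dispersion.** The lifts of the holes to the plane are disjoint compact convex sets with $C^\infty$ boundaries of strictly positive curvature $K$.

ii. **Finite horizon.** Every straight line in the plane meets the interior of a lifted hole.

By compactness, straight segments in $\overline\Omega$ have bounded length.

Take $X=\overline\Omega$. For $q\in Q$ and $D\in[D_0,D_1]\subset(0,\infty)$, consider
$$
x_t=D\Delta x-qx\ \text{ in }\Omega,\qquad D\,\partial_\nu x=u(t)\ \text{ on }\partial\Omega,\qquad x(0)=0, \tag{3.1}
$$
where $\nu$ is the outward normal. This is an abstract parabolic system in the sense of [21], with $H=L^2(\Omega)$, $V=H^1(\Omega)$, and input functional $b\in V^*$ given by $b(\psi)=\int_{\partial\Omega}\psi$.

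Let $A=-D\Delta+q$ with Neumann conditions, and let $(\lambda_k,\psi_k)$ be its orthonormal eigenpairs. For $\eta\in\Omega$ put
$$
\sigma^\eta_{D,q}=\sum_k b(\psi_k)\psi_k(\eta)\,\delta_{\lambda_k}.
$$
Since $q\ge0$, we have $\sum b(\psi_k)^2/(1+\lambda_k)\le C$. Elliptic regularity bounds both $\|(1+A)^{-1}\|_{H\to H^2}$ and $\|(1+A)^{-1}b\|_{H^2}$ by $C(1+\|q\|_\infty)$. As $H^2\subset C(\overline\Omega)$, the Cauchy–Schwarz inequality gives
$$
\int(1+\lambda)^{-3/2}\,d|\sigma^\eta_{D,q}|\le C(1+\|q\|_\infty). \tag{3.2}
$$

### 3.1. The Discrete Time Formulation

Fix $\tau>0$ and an input $u(t)=u_j$ on $[j\tau,(j+1)\tau)$, with the $u_j$ not all zero. The outputs are $y_j(\eta;D,q)=x(j\tau,\eta)$ for $j\ge1$.

Let $\hat x(t)=\int_0^te^{-sA}b\,ds$ be the step response. For fixed $t>0$,
$$
(1-e^{-t\lambda})/\lambda=(1+\lambda)^{-1}+O((1+\lambda)^{-2}),
$$
so $\|\hat x(t)\|_{H^2}\le C_t(1+\|q\|_\infty)$. The state depends continuously on $(D,q)$ in $H$, hence by interpolation in $C(\overline\Omega)$. Thus $y_j$ is continuous in $(D,q)$ and grows at most linearly in $\|q\|_\infty$. We call a measure on $[D_0,D_1]\times Q$ admissible if it satisfies (2.1).

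**Lemma 3.1.** *Let $P$ be admissible, and suppose that $\int y_j(\eta;D,q)\,dP=0$ for all $j\ge1$. Then $\int\sigma^\eta_{D,q}\,dP=0$, and $\int\hat x(t,\eta)\,dP=0$ for all $t>0$.*

*Proof.* With $u_{-1}=0$ we have $y_j=\sum_{i<j}(u_i-u_{i-1})\hat x((j-i)\tau,\eta)$. This triangular relation shows that $\hat x(j\tau,\eta)$ has integral zero for every $j$.

The measure $\sigma=\int\sigma^\eta_{D,q}\,dP$ is well defined by (3.2). Taking differences in $j$ gives
$$
\int e^{-j\tau\lambda}\,\frac{1-e^{-\tau\lambda}}{\lambda}\,d\sigma(\lambda)=0,\qquad j\ge1 .
$$
The Weierstrass theorem, in the variable $e^{-\tau\lambda}$, gives $\sigma=0$. The second assertion follows by integrating $(e^{-\tau\lambda}-e^{-t\lambda})/\lambda$ against $\sigma$. ∎

## 4. Dispersing Billiards and Their Associated Rays

The collision space of the billiard in $\Omega$ is $\mathcal M=\partial\Omega\times[-\pi/2,\pi/2]$. Its points are $z=(r,\varphi)$, where $r$ is arclength and $\varphi$ is the angle between the outgoing velocity and the normal. We write $d$ for the Euclidean distance in these coordinates, $T$ for the collision map, and $\mu$ for the probability measure proportional to $\cos\varphi\,dr\,d\varphi$. Put
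$$
S_0=\partial\mathcal M,\qquad S=S_0\cup T^{-1}S_0\cup TS_0,\qquad S_\pm=\bigcup_{k\ge0}T^{\mp k}S_0,\qquad W_0=\{\varphi=0\}.
$$

Let $d_{\min}$ be the least distance between lifted holes. A $C^1$ curve is *unstable* if its slope $d\varphi/dr$ lies in $[K_{\min},K_{\max}+1/d_{\min}]$, and *stable* if the negative of its slope does. Its length is $|W|$.

We use the following known facts [7, Chapters 4–6]; see also [2].

**(B1)** The map $T$ preserves $\mu$ and is ergodic, and $T^{\pm1}$ is smooth off $S_0\cup T^{\mp1}S_0$. The set $S_+\setminus S_0$ is covered by countably many compact stable curves, and $S_-\setminus S_0$ by countably many compact unstable curves. Finitely many such curves cover $S\setminus S_0$.

**(B2)** There are $C_1\ge1$ and $\kappa\in(0,1)$ with the following property. If $T^n$ is smooth on an unstable curve $W$, then for $0\le k\le n$ the curve $T^kW$ is unstable and $|T^kW|\le C_1\kappa^{n-k}|T^nW|$. The same holds for stable curves and $T^{-1}$. Arcs of $W_0$ on which $T$ is smooth have unstable images. The wave fronts issuing from $W_0$ remain dispersing and have no focal points.

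**(B3)** Almost every $z$ has a stable manifold $W^s(z)$. This is a stable curve through $z$ on which all $T^n$, $n\ge0$, are smooth with stable images. Its nearer end is at arclength $\ell^s(z)>0$ from $z$. Reversing time defines $W^u(z)$ and $\ell^u(z)$. These families are absolutely continuous: if $\mu(\mathcal N)=0$, then almost every stable or unstable manifold meets $\mathcal N$ in a set of zero length, and $W^s(a)\cap W^u(b)\cap\mathcal N=\emptyset$ for almost every pair $(a,b)$.

**(B4)** Let $N>0$ and $z\notin S_+$. In some neighborhood of $z$, every disc of any radius $\varepsilon$ contains a set of positive measure on which $\ell^s>N\varepsilon$. The same holds for $S_-$ and $\ell^u$.

Fact (B4) is a weak form of Sinai's fundamental theorem [7, Theorem 5.70], from which it follows by foliating the disc by unstable curves.

We also use two elementary observations. The first follows from the bounds on the slopes.

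**(B5)** There is $C_0\ge1$ with the following property. Let $d(a,b)\le\varepsilon$. Suppose that a decreasing $C^1$ curve extends at least $C_0\varepsilon$ on both sides of $a$, and that an unstable curve does so at $b$. Then they cross within arclength $C_0\varepsilon$ of $a$ and of $b$.

For the second, let $m_z$ be arclength measure on the chord from $z$ to $Tz$, and put $m(z,n)=\sum_{k<n}m_{T^kz}$. The integral of a $C^1$ function over a segment is Lipschitz in the endpoints. Hence
$$
\|m(z,n)-m(z',n)\|_*\le C\sum_{k=0}^nd(T^kz,T^kz') \tag{4.1}
$$
whenever, for each $k<n$, the points $T^kz$ and $T^kz'$ lie in one component of $\mathcal M\setminus(S_0\cup T^{-1}S_0)$.

By (B1), $\mu\{d(\cdot,S)<\varepsilon\}\le C\varepsilon$. So by the Borel–Cantelli lemma, almost every $z$ satisfies
$$
d(T^kz,S)\ge k^{-2}\quad\text{for all large }|k|. \tag{4.2}
$$
Let $Z_\delta$ be the support of the restriction of $\mu$ to the closed set
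$$
\{z:d(T^kz,S)\ge\delta\kappa^{|k|}\text{ for all }k\in\mathbb Z\}.
$$
As $\delta\downarrow0$, the sets $Z_\delta$ increase to a set of full measure.

A *ray* is a unit speed billiard trajectory that leaves $\partial\Omega$ normally at time zero. It continues straight at tangencies. Let $\Omega_0$ be the set of $\eta\in\Omega$ such that:

(a) no ray through $\eta$ is ever tangent to $\partial\Omega$;

(b) no two distinct rays are at $\eta$ at the same time;

(c) $\eta$ lies on the open chord issuing from some point of $\bigcup_\delta Z_\delta$.

**Lemma 4.1.** *The set $\Omega_0$ has full measure in $\Omega$.*

*Proof.* By (B1), the set $W_0\cap S_+$ is countable. So (a) fails only on countably many segments.

Since there are no focal points, the arrival times of the remaining rays are given by countably many locally defined smooth functions $\Phi_i(\eta)$. The direction of arrival is $\nabla\Phi_i$. Two rays arriving together in the same direction coincide, by reversibility. Hence (b) can fail elsewhere only on the sets $\{\Phi_i=\Phi_j,\ \nabla\Phi_i\ne\nabla\Phi_j\}$, which are smooth curves.

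Finally, volume on $\Omega\times S^1$ is $\cos\varphi\,dr\,d\varphi\,dt$ in chord coordinates. So (c) holds almost everywhere by Fubini's theorem. ∎

## 5. Identifiability and Consistency

### 5.1. The Identification Problem

Assumptions i and ii are in force, and the input is as in Section 3.1.

**Theorem 5.1.** *Fix $D>0$ and $\eta_0\in\Omega_0$. If $P$ is an admissible signed measure on $Q$ and*
$$
\int y_j(\eta_0;D,q)\,dP(q)=0,\qquad j=1,2,\dots,
$$
*then $P=0$. In particular, two admissible probability distributions with the same mean output at $\eta_0$ are equal.*

**Theorem 5.2.** *Let $O\subset\Omega$ be open and nonempty, and let $q_*\in Q$. Let $P$ be an admissible signed measure on $[D_0,D_1]\times Q$ concentrated on $\{q=q_*\text{ in }O\}$. If $\int y_j(\eta;D,q)\,dP=0$ for all $j\ge1$ and $\eta\in O$, then $P=0$.*

In Sections 5.2–5.4 we fix $\eta_0\in\Omega_0$ and verify the hypotheses of Theorem 2.1. By rescaling $t$, $q$ and $u$ we may take $D=1$. Let $\Gamma$ be the set of arclength measures $m_\gamma$ of the initial pieces $\gamma$ of rays that end at $\eta_0$.

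### 5.2. The Singularities of the Wave Signal

For any real $q\in C^\infty(\overline\Omega)$, define
$$
w_q(t)=A^{-1/2}\sin(tA^{1/2})\,b\quad(t\ge0),\qquad w_q(t)=0\quad(t<0).
$$
Then $w_q\in C(\mathbb R;H)$ solves $w_{tt}-\Delta w+qw=0$ with $\partial_\nu w=\delta(t)$. For $q\ge0$ we have $\|w_q(t)\|_H\le C(1+t)$, uniformly in $q$. As a distribution in $t>0$,
$$
w_q(t,\eta_0)=\int\lambda^{-1/2}\sin(t\lambda^{1/2})\,d\sigma^{\eta_0}_{1,q}(\lambda). \tag{5.1}
$$
Write $e_j(t)=t_+^j/j!$.

**Lemma 5.1.** *Let $m_\gamma\in\Gamma$, and let $L$ be the length of $\gamma$. There are an open interval $I\ni L$, a constant $c_\gamma>0$, and polynomials*
$$
p_j(q)=\frac{c_\gamma}{j!}\Big(-\frac12\langle m_\gamma,q\rangle\Big)^j+(\text{terms of degree less than }j)
$$
*such that, for every $n$,*
$$
R_n(q):=w_q(\cdot,\eta_0)-\sum_{j\le n}p_j(q)\,e_j(\cdot-L)\in C^n(\overline I).
$$
*For $q\ge0$ we have $\|R_n(q)\|_{C^n(\overline I)}\le C(1+\|q\|_{C^k})^{n+2}$, where $C$ and $k$ depend on $\gamma$ and $n$ but not on $q$.*

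*Proof. Step 1: the wave along $\gamma$.* Choose $\beta\in C^\infty(\partial\Omega)$ equal to one near the starting point of $\gamma$. Take its support so small that, up to a time slightly beyond $L$, all rays from it reflect transversally from the same holes as $\gamma$. Take $I$ so small that these rays are on their last leg for $t\in\overline I$.

For the boundary datum $\beta\delta(t)$, use the sum over the legs of the progressing waves $\sum_{j\le J}a_j(\eta)e_j(t-\Phi(\eta))$. Here $\Phi$ is the arrival time, which is smooth on each leg by (B2). With $a_{-1}=0$, the amplitudes solve
$$
2\nabla\Phi\cdot\nabla a_j+(\Delta\Phi)a_j=(\Delta-q)a_{j-1}.
$$
Initially $a_0=\beta$ and $a_j=-\partial_\nu a_{j-1}$ for $j\ge1$. At a reflection, the outgoing and incoming amplitudes satisfy
$$
\cos\varphi\,(a_j^+-a_j^-)=-\partial_\nu(a_{j-1}^++a_{j-1}^-).
$$

The errors in the equation and in the boundary condition are sums of smooth multiples of $e_J(t-\Phi)$. For large $J$, the energy estimate shows that the difference from the exact solution has $n+2$ continuous time derivatives in $H^1$. By the equation, it has $n$ continuous time derivatives in $H^2_{\rm loc}$. Its value at $\eta_0$ is therefore $C^n$. Earlier passages of the beam over $\eta_0$ contribute smooth functions on $\overline I$.

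By induction, $a_j$ is a polynomial in $q$ of degree at most $j$, and $a_0>0$ along $\gamma$. With a prime denoting differentiation along $\gamma$,
$$
2(a_j/a_0)'=-q\,a_{j-1}/a_0+(\Delta a_{j-1})/a_0 .
$$
For $j\ge1$, the last term, the initial value and the jumps at reflections all have degree less than $j$. So the part of $a_j/a_0$ of degree $j$ is $(-\frac12\int q)^j/j!$, with the integral taken along the ray. Let $p_j$ and $c_\gamma$ be the values of $a_j$ and $a_0$ at the end of $\gamma$.

*Step 2: the rest of the wave.* For small $t>0$, the same construction shows that the solution with datum $(1-\beta)\delta(t)$ has its wave front set on the rays from $\operatorname{supp}(1-\beta)$.

For $t>0$ this solution satisfies the homogeneous Neumann problem. By [17], its wave front set up to the boundary is a union of maximal generalized bicharacteristics. By assumption i, every glancing point is diffractive, so these project to billiard trajectories.

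By (b) and the continuity of the billiard flow, we can shrink $I$ so that no ray from $\operatorname{supp}(1-\beta)$ is at $\eta_0$ for $t\in\overline I$. This choice does not depend on $q$. Hence $R_n(q)\in C^n(\overline I)$ for every real smooth $q$.

*Step 3: the bound.* Let $A_0$ be the operator $A$ for $q=0$, and let
$$
\mathcal Gg(t)=\int_0^tA_0^{-1/2}\sin((t-s)A_0^{1/2})\,g(s)\,ds .
$$
Work on a bounded time interval, with functions that vanish for $t\le0$. Then $\mathcal G$ is bounded from $C^k(H)$ to $C^{k+1}(H)$. Since $A_0\mathcal Gg=g-\partial_t^2\mathcal Gg$, it is also bounded from $C^{n+1}(H)$ to $C^n(H^2)$.

Iterating $w_q=w_0-\mathcal G(qw_q)$ gives
$$
w_q=\sum_{i=0}^{n+1}(-\mathcal Gq)^iw_0+(-\mathcal Gq)^{n+2}w_q .
$$
The last term, evaluated at $\eta_0$, lies in $C^n(\overline I)$. For $q\ge0$ its norm is at most $C\|q\|_\infty^{n+2}$.

Subtract this term from $R_n(q)$. What remains is a continuous polynomial map from $C^\infty(\overline\Omega)$ to $\mathcal D'(I)$, of degree at most $n+1$. By Step 2 its values lie in $C^n(\overline I)$. By polarization, so do the values of its symmetric multilinear parts.

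These parts are separately continuous into $C^n(\overline I)$ by the closed graph theorem. They are jointly continuous because $C^\infty(\overline\Omega)$ is a Fréchet space. This gives the bound. ∎

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, condition A holds.*

*Proof.* By Lemma 3.1 and (5.1), $\int w_q(\cdot,\eta_0)\,dP=0$. Lemma 5.1 and (2.1) then show that $\sum_{j\le n}(\int p_j\,dP)\,e_j(t-L)$ is of class $C^n$ near $L$. This forces $\int p_j\,dP=0$ for all $j\le n$. ∎

### 5.3. A Version of the Livšic Theorem

**Theorem 5.3.** *Let $f\in C^\infty(\overline\Omega)$ be real. If $\langle m_z,f\rangle=h(Tz)-h(z)$ almost everywhere for some measurable $h:\mathcal M\to\mathbb R$, then $f=0$.*

*Proof. Step 1: regularity along invariant manifolds.* By Lusin's theorem, $h$ is continuous on a compact set of measure greater than $1/2$. Let $\mathcal M'$ be an invariant set of full measure on which the equation holds, and whose points visit this compact set with frequency greater than $1/2$ in both time directions.

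If $z,z'\in\mathcal M'$ lie on one stable manifold, they visit the compact set simultaneously infinitely often. So $h(T^nz)-h(T^nz')\to0$ along a subsequence. By (4.1) and (B2), $|h(z)-h(z')|$ is at most a constant times the arclength between them. The same holds on unstable manifolds.

Hence (B3) and (B5) give a constant $\Lambda$ such that
$$
|h(a)-h(b)|\le\Lambda\,d(a,b) \tag{5.2}
$$
for almost every pair with $\ell^s(a),\ell^u(b)>C_0d(a,b)$.

*Step 2: regularity near nonsingular points.* Let $z\notin S_+\cup S_-$. Work in a neighborhood where both parts of (B4) hold with $N=8C_0$. Let $E^s(a,\varepsilon)$ and $E^u(a,\varepsilon)$ be the subsets of the disc $B(a,\varepsilon)$ on which $\ell^s>N\varepsilon$ and $\ell^u>N\varepsilon$, respectively.

Both sets have positive measure, so $h$ is essentially bounded on them by (5.2). Let $\bar h(a,\varepsilon)$ be its mean over $E^s(a,\varepsilon)$. Comparing with the values of $h$ on $E^u(a,\varepsilon)$, we obtain
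$$
|\bar h(a,\varepsilon)-\bar h(a',\varepsilon')|\le5\Lambda\varepsilon\qquad\text{if }d(a,a')\le\varepsilon,\quad \varepsilon/2\le\varepsilon'\le\varepsilon .
$$
Thus $\bar h(a,\varepsilon)$ converges as $\varepsilon\to0$, and it is within $10\Lambda\varepsilon$ of its limit. The limit is therefore $25\Lambda$-Lipschitz near $z$.

For almost every $b$ we have $\ell^u(b)>0$, and (5.2) gives $|\bar h(b,\varepsilon)-h(b)|\le\Lambda\varepsilon$ for small $\varepsilon$. So the limit equals $h$ almost everywhere.

*Step 3: global regularity.* Let $\Sigma$ be the set of interior points of $\mathcal M$ that have no neighborhood on which $h$ agrees almost everywhere with a $25\Lambda$-Lipschitz function. It is relatively closed. By Step 2 it is covered by the countably many curves of (B1).

Suppose that $\Sigma\ne\emptyset$. By Baire's theorem, some open set meets $\Sigma$ in a nonempty subset of one such curve $W$. We work in this open set and assume that $W$ is unstable; the other case is symmetric. Near an interior point of $W$, the function $h$ has Lipschitz representatives $h_+$ and $h_-$ on the two sides. They extend continuously to $W$.

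All but countably many points of $W$ lie outside $S_+$. By (B4) and (B5), the stable manifolds of a set of positive measure cross $W$ arbitrarily near each such point. By (B3), on almost all of these manifolds, almost every point belongs to $\mathcal M'$ and satisfies $h=h_\pm$. Step 1 gives $h_+=h_-$ at the crossing. By continuity, $h_+=h_-$ along $W$.

The two representatives therefore join to a Lipschitz function whose gradient is at most $25\Lambda$ almost everywhere. Only the endpoints of $W$ can then belong to $\Sigma$, and isolated points are removable for a uniform Lipschitz bound. This is a contradiction.

We may thus take $h$ Lipschitz on $\mathcal M$. The equation then holds wherever $T$ is smooth.

*Step 4: a transport equation.* Given $(\eta,\theta)\in\Omega\times S^1$, follow the line through $\eta$ in direction $\theta$ backward and forward to its first contacts with $\partial\Omega$. Let $z_\pm=(r_\pm,\varphi_\pm)$ be the corresponding outgoing states. Define
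$$
v(\eta,\theta)=h(z_-)+\int_{r_-}^{\eta}f\qquad\text{or}\qquad v(\eta,\theta)=h(z_+)-\int_\eta^{r_+}f,
$$
using a contact that is transversal. The formulas agree when both contacts are transversal.

By finite horizon, only finitely many directions admit a segment in $\overline\Omega$ tangent to $\partial\Omega$ at both ends. For every other $\theta$, the function $v(\cdot,\theta)$ is locally Lipschitz, and
$$
|\nabla_\eta v|^2\le C\min(\cos^{-2}\varphi_-,\cos^{-2}\varphi_+)\le\frac{C}{\cos\varphi_-\cos\varphi_+}.
$$
For chords of length $l$ we have $d\eta\,d\theta=l^{-1}\cos\varphi_-\cos\varphi_+\,dr_-\,dr_+\,dt$, with $0<t<l$. Consequently $v\in L^2(S^1;H^1(\Omega))$.

Write $\partial=(\partial_1-i\partial_2)/2$. By construction,
$$
(e^{i\theta}\partial+e^{-i\theta}\bar\partial)v=f .
$$
The trace of $v$ on $\partial\Omega$ is given by $h$, and it is invariant under reflection of $\theta$.

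*Step 5: Fourier modes.* Write $v=\sum v_ke^{ik\theta}$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Then $\sum\|\nabla v_k\|^2<\infty$, and
$$
\partial v_{k-1}+\bar\partial v_{k+1}=0\quad(k\ne0),\qquad f=2\operatorname{Re}\bar\partial v_1 .
$$
Orient $\partial\Omega$ with $\Omega$ on its left, and let $\alpha$ be the tangent angle, so that $d\alpha=-K\,ds$. Reflection invariance shows that $v_k=e^{-ik\alpha}g_k$ on $\partial\Omega$, with $g_k$ real and Lipschitz. For $k\ge0$, Stokes' theorem gives
$$
\|\partial v_k\|^2-\|\bar\partial v_k\|^2=\frac1{2i}\int_{\partial\Omega}\overline{v_k}\,dv_k=\frac k2\int_{\partial\Omega}Kg_k^2\,ds\ge0 .
$$
Hence
$$
\|\bar\partial v_1\|\le\|\partial v_1\|=\|\bar\partial v_3\|\le\|\partial v_3\|=\|\bar\partial v_5\|\le\cdots .
$$
This sequence tends to zero. Thus $\bar\partial v_1=0$, and so $f=0$. ∎

### 5.4. Concatenation of Rays

**Lemma 5.2.** *Let an unstable curve $W$ extend more than $C_1\rho\kappa^n$ on both sides of $z$. Suppose that $d(T^kz,S)>C_1\rho\kappa^{n-k}$ for $0\le k\le n$. Then $T^n$ maps a subarc of $W$ smoothly onto a curve extending exactly $\rho$ on both sides of $T^nz$. Every point $z'$ of this subarc satisfies $d(T^kz',T^kz)\le C_1\rho\kappa^{n-k}$. The same holds for stable curves and $T^{-1}$.*

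*Proof.* Enlarge an arc continuously on one side of $z$, for as long as its iterates up to order $n$ avoid $S$ and its $n$th image is shorter than $\rho$. By (B2), its $k$th image has length at most $C_1\rho\kappa^{n-k}$. So the images stay a positive distance from $S$, and the arc does not exhaust $W$. The process can therefore stop only when the $n$th image has length $\rho$. ∎

By (c), $\eta_0$ lies on the open chord of some $p\in Z_\delta$, and we may assume $\delta\le1$. Put $c=\min(1/(4C_1),1/(2C_0))$, and choose $n_0$ with $C_1\kappa^{n_0}\le c/4$.

A *$\rho$-curve* is an unstable curve extending exactly $\rho$ on both sides of a point within $c\rho/2$ of $p$.

A *$(\delta',\rho)$-loop* is a pair $(z,n)$, with $n\ge n_0$, such that $z$ and $T^nz$ are within $c\rho/4$ of $p$ and
$$
d(T^kz,S)\ge\delta'\kappa^{\min(k,n-k)},\qquad 0\le k\le n .
$$

**Lemma 5.3.** *Let $\delta'\le1$ and $\rho\le c\delta'$, and let $(z,n)$ be a $(\delta',\rho)$-loop. Every $\rho$-curve has a subarc that $T^n$ maps smoothly onto a $\rho$-curve, and whose points $z'$ satisfy*
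$$
d(T^kz',T^kz)\le\tfrac12\delta'\kappa^{\min(k,n-k)}\quad(0\le k\le n),\qquad\|m(z',n)-m(z,n)\|_*\le C_2 .
$$
*The constant $C_2$ depends only on $\Omega$.*

*Proof.* Note that $C_1\rho\le\delta'/4$. Apply Lemma 5.2 backward in time to a stable segment of length $\delta'$ centered at $T^nz$. This gives a stable curve extending $\rho$ on both sides of $z$. By (B5), it crosses the given $\rho$-curve at a point $z_0$ within arclength $\rho/2$ of the center. Moreover,
$$
d(T^kz_0,T^kz)\le C_1\rho\kappa^k\le\tfrac14\delta'\kappa^k .
$$
Hence $d(T^kz_0,S)\ge\frac34\delta'\kappa^{n-k}$, and $T^nz_0$ is within $c\rho/2$ of $p$.

Now apply Lemma 5.2 forward in time at $z_0$. The first estimate follows from the triangle inequality, and the second from (4.1). ∎

The points near $p$ whose chords pass through $\eta_0$ form a decreasing smooth curve $W_*$ through $p$. Fix $\rho\le c\delta/2$ so small that $W_*$ extends $\rho$ on both sides of $p$. By (B5), every $\rho$-curve meets $W_*$.

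Let $\mathcal C$ be the set of limits of $m(z,n)/n$ along sequences of $(\delta/2,\rho)$-loops with $n\to\infty$.

**Theorem 5.4.** *The sets $\Gamma$ and $\mathcal C$ satisfy conditions B and C.*

*Proof. Step 1: some arc of $W_0$ is mapped smoothly onto a $\rho$-curve.* Apply (B4) at a point of $W_0\setminus S_+$. It shows that the stable manifolds of a set of positive measure cross $W_0$. By ergodicity, we can choose $z$ in this set that satisfies (4.2) and has $T^nz\in Z_\delta\cap B(p,c\rho/4)$ for infinitely many $n$.

Let $z_0$ be the crossing point. Then $d(T^kz_0,T^kz)\le C\kappa^k$. So there is $k_0\ge1$ such that, for each of these $n$,
$$
d(T^kz_0,S)\ge\tfrac12d(T^kz,S)\ge\tfrac12\delta\kappa^{n-k},\qquad k_0\le k\le n .
$$
The image under $T^{k_0}$ of a short arc of $W_0$ about $z_0$ is unstable. Applying Lemma 5.2 to it, with $n$ large, produces a $\rho$-curve.

*Step 2: condition B.* Let $m_1,\dots,m_k\in\mathcal C$, let $t_i>0$, and let $\varepsilon>0$. Choose $(\delta/2,\rho)$-loops with
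$$
n_i>1/\varepsilon,\qquad\|m(z_i,n_i)/n_i-m_i\|_*<\varepsilon .
$$
Start from the curve of Step 1. For $i=1,\dots,k$, apply Lemma 5.3 with the $i$th loop $\lfloor t_iN/n_i\rfloor$ times. The final curve meets $W_*$. We obtain a ray $\gamma_N$ ending at $\eta_0$ with
$$
\Big\|m_{\gamma_N}-\sum_i\lfloor t_iN/n_i\rfloor\,m(z_i,n_i)\Big\|_*\le C+C_2N\varepsilon\sum_it_i .
$$
Therefore
$$
\limsup_{N\to\infty}\Big\|\frac{m_{\gamma_N}}N-\sum_it_im_i\Big\|_*\le(C_2+1)\,\varepsilon\sum_it_i .
$$
Since $\varepsilon$ is arbitrary, B holds.

*Step 3: condition C.* Suppose that $\langle m,f\rangle=0$ for all $m\in\mathcal C$. Put $\rho'=c\rho/8$, and let $(z,n)$ be a $(\delta,\rho')$-loop. Applying Lemma 5.3 with this loop $N$ times gives a point $z_N$ with
$$
\|m(z_N,Nn)-N\,m(z,n)\|_*\le C_2N .
$$
Every $\rho'$-curve lies within $c\rho/4$ of $p$. Together with the first estimate of Lemma 5.3, this shows that $(z_N,Nn)$ is a $(\delta/2,\rho)$-loop.

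A subsequence of $m(z_N,Nn)/(Nn)$ thus converges to some $m\in\mathcal C$, and $\|nm-m(z,n)\|_*\le C_2$. Hence
$$
|\langle m(z,n),f\rangle|\le C_2\|f\|_{C^1}. \tag{5.3}
$$

The set $E=Z_\delta\cap B(p,c\rho'/4)$ has positive measure. If $z,T^nz\in E$ and $n\ge n_0$, then $(z,n)$ is a $(\delta,\rho')$-loop. By ergodicity and (5.3),
$$
h(z)=-\limsup_{n\to\infty,\ T^nz\in E}\langle m(z,n),f\rangle
$$
is finite almost everywhere. It satisfies $h(Tz)-h(z)=\langle m_z,f\rangle$. Theorem 5.3 gives $f=0$. ∎

### 5.5. Application to the Distribution Estimation Problem

*Proof of Theorem 5.1.* Corollary 5.1 and Theorem 5.4 verify the hypotheses of Theorem 2.1. ∎

*Proof of Theorem 5.2.* Put $\bar x_k(t)=\int D^{-k}\hat x(t)\,dP$. Then $\bar x_k\in C([0,\infty);H)$ and $\bar x_k(0)=0$. In the sense of distributions on $(0,\infty)\times O$,
$$
(\partial_t+q_*)\,\bar x_{k+1}=\Delta\bar x_k .
$$
Lemma 3.1 gives $\bar x_0=0$ there. By induction, every $\bar x_k$ vanishes there.

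Choose $\eta_0\in O\cap\Omega_0$. By the Weierstrass theorem, $\int g(D)\,\hat x(j\tau,\eta_0)\,dP=0$ for all $j$ and all continuous $g$.

Disintegrate $P$ with respect to the $D$-marginal of $|P|$. For almost every $D$, the conditional signed measure is admissible and annihilates every $\hat x(j\tau,\eta_0)$. It vanishes by Theorem 5.1, applied with $u\equiv1$. Hence $P=0$. ∎

We can now prove consistency without an identifiability hypothesis. Fix $D$ and $\eta_0\in\Omega_0$. Let $Q_0\subset Q$ be compact, and let $\mathcal P(Q_0)$ be its space of probability measures, with the Prohorov metric. Write $\bar y_j(P)=\int y_j\,dP$.

Suppose that, for some $P_0\in\mathcal P(Q_0)$, we observe
$$
Y_{i,j}=\bar y_j(P_0)+\varepsilon_{i,j},\qquad 1\le i\le m,\quad 1\le j\le n .
$$
The errors are independent, with mean zero and a common finite variance.

**Theorem 5.5.** *Let $\hat P$ be a measurable choice of minimizer of $\sum_{i,j}(Y_{i,j}-\bar y_j(P))^2$ over $\mathcal P(Q_0)$. If $n\to\infty$ and $n/m\to0$, then $\hat P\to P_0$ in probability.*

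*Proof.* The space $\mathcal P(Q_0)$ is compact and the $\bar y_j$ are continuous, so minimizers exist. Put $\bar\varepsilon_j=m^{-1}\sum_i\varepsilon_{i,j}$. Minimality and the triangle inequality give
$$
\sum_{j\le n}(\bar y_j(\hat P)-\bar y_j(P_0))^2\le4\sum_{j\le n}\bar\varepsilon_j^{\,2}.
$$
The right side has expectation $O(n/m)$.

Fix a neighborhood of $P_0$. By Theorem 5.1 and compactness, some finite partial sum of $\sum_j(\bar y_j(P)-\bar y_j(P_0))^2$ has a positive lower bound outside it. The conclusion follows. ∎

In particular, the estimated distribution of each individual output $y_j$, on which credible bands are based, converges weakly in probability to the true one.

## 6. Examples

### 6.1. Planar Media

Discs of radius one on a triangular lattice with spacing strictly between $2$ and $4/\sqrt3$ satisfy assumptions i and ii. So do discs of radius $0.4$ at the vertices of the unit square lattice, together with discs of radius $0.2$ at the cell centers [2, Section 2.4].

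The second example also gives a bounded domain. Take one square cell with its discs removed, insulate its straight sides, and let $q$ vanish in a fixed neighborhood of those sides. Even reflection turns this problem into (3.1) on a torus of side two, so Theorem 5.1 applies.

Some sensor positions must be excluded. A sensor on an axis of symmetry cannot distinguish $q$ from its mirror image.

### 6.2. The Expected Heat Trace on a Closed Manifold

Let $X$ be a closed connected manifold of dimension $d\ge2$ with negative sectional curvature. Assume that its length spectrum is *simple*: closed geodesics of equal length, iterates included, differ only in orientation and base point. Put $A_q=-\Delta+q$.

**Theorem 6.1.** *On such a manifold, if $P$ is admissible, $\tau>0$, and $\int\operatorname{Tr}e^{-j\tau A_q}\,dP=0$ for all $j\ge1$, then $P=0$.*

*Proof.* Let $\Gamma$ consist of the arclength measures of primitive closed geodesics. Let $\mathcal C$ consist of the projections to $X$ of the invariant probability measures of the geodesic flow.

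Closed orbit measures are weakly dense in the convex set of invariant probability measures [19]. This gives B. A smooth function with zero integral over every closed geodesic vanishes [8, 11]. This gives C. It remains to prove A.

Since $q\ge0$, the eigenvalues of $A_q$ dominate those of $A_0$. The argument of Lemma 3.1 shows that the integral of the eigenvalue counting measure against $P$ is zero. Hence so is the integral of
$$
\Theta_q(t)=\operatorname{Tr}\big(A_q^{-1/2}\sin(tA_q^{1/2})\big).
$$

On a bounded time interval, the Hadamard parametrix ([5], [12, Section 17.4]) writes the kernel of this operator as
$$
\sum_g\sum_{k\le J}\alpha_k(\eta,g\eta')\,E_k(t,r)+\text{remainder},\qquad r=\operatorname{dist}(\eta,g\eta').
$$
Here $g$ ranges over the deck transformations of the universal cover. The distribution $E_k$ is a nonzero multiple of the normalized power $\chi_+^{k-(d-1)/2}(t^2-r^2)$. The coefficient $\alpha_0$ is positive and independent of $q$, and along the connecting geodesic
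$$
r^k\alpha_k/\alpha_0=\int_0^rs^{k-1}\alpha_0^{-1}(\Delta-q)\alpha_{k-1}\,ds .
$$
Thus $r^k\alpha_k/\alpha_0$ equals $(-\int q)^k/k!$ plus a polynomial of lower degree. For large $J$, energy estimates bound any prescribed $C^N$ norm of the remainder by a polynomial in some $C^{N'}$ norm of $q$.

Fix a primitive closed geodesic $\gamma$ of length $L$. Choose $\zeta\in C_c^\infty(0,\infty)$ equal to one near $L$, with no other length in its support. Modulo rapidly decreasing terms, $\int\zeta(t)e^{i\xi t}E_k(t,r)\,dt$ is $e^{i\xi r}$ times a classical symbol in $\xi$ of order $(d-3)/2-k$. This symbol is supported where $r\in\operatorname{supp}\zeta$ and is elliptic at $r=L$.

As in [9], group the terms of the trace by conjugacy classes. Each class gives an integral over the quotient of the universal cover by the centralizer of $g$. There the phase $\operatorname{dist}(\eta,g\eta)$ is proper. Its only critical set is the closed geodesic, which is a transversally nondegenerate minimum.

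Only $\gamma$ and its reverse have critical values in $\operatorname{supp}\zeta$, and they contribute equally. Stationary phase in the $d-1$ transversal variables gives
$$
\int\zeta(t)e^{i\xi t}\Theta_q(t)\,dt\sim e^{i\xi L}\sum_{n\ge0}p_n(q)\,\xi^{-1-n},\qquad\xi\to+\infty .
$$
Each remainder is polynomially bounded in a smooth norm of $q$.

The coefficient $p_n$ depends linearly on $\alpha_0,\dots,\alpha_n$. The function $\alpha_n$ enters only through its integral along $\gamma$ against a nonzero constant times a positive density. Hence
$$
p_n(q)=c_n\langle m_\gamma,q\rangle^n+(\text{terms of lower degree}),\qquad c_n\ne0 .
$$
Integrating the expansion against $P$ gives $\int p_n\,dP=0$ for every $n$. This is A, and Theorem 2.1 applies. ∎

## 7. Concluding Remarks

The uniqueness theorems use the whole infinite sequence of exact means. They give no stability estimate, and Theorem 5.5 gives no rate.

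Finite horizon is essential to the proof. If the medium contains a free strip, take a nonzero function of the transverse coordinate that is supported inside the strip and has mean zero. Its integral over every chord vanishes, so Theorem 5.3 fails. We do not know whether Theorem 5.1 fails as well.

The method needs chaotic rays, so it does not cover the one dimensional examples of [21]. It also needs the paths of the rays to be common to the whole population. It therefore leaves open the case of a random diffusivity that varies in space. We also do not know whether a single sensor suffices in Theorem 5.2.

## References

[1] L. Asserian, S. E. Luczak and I. G. Rosen. Prohorov metric-based nonparametric estimation of the distribution of random parameters in abstract parabolic systems with application to the transdermal transport of alcohol. arXiv:2304.11806, 2023.

[2] V. Baladi and M. F. Demers. On the measure of maximal entropy for finite horizon Sinai billiard maps. *J. Amer. Math. Soc.* 33:381–449, 2020.

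[3] H. T. Banks and W. C. Thompson. Least squares estimation of probability measures in the Prohorov metric framework. Technical report, North Carolina State University, 2012.

[4] A. Barth, B. Harrach, N. Hyvönen and L. Mustonen. Detecting stochastic inclusions in electrical impedance tomography. *Inverse Problems* 33:115012, 2017.

[5] P. Bérard. On the wave equation on a compact Riemannian manifold without conjugate points. *Math. Z.* 155:249–276, 1977.

[6] C. I. Cârstea. A note on several inverse problems with generally random coefficients. arXiv:2605.20004, 2026.

[7] N. Chernov and R. Markarian. *Chaotic Billiards*. American Mathematical Society, 2006.

[8] C. B. Croke and V. A. Sharafutdinov. Spectral rigidity of a compact negatively curved manifold. *Topology* 37:1265–1273, 1998.

[9] H. Donnelly. On the wave equation asymptotics of a compact negatively curved surface. *Invent. Math.* 45:115–137, 1978.

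[10] G. Eskin. Inverse boundary value problems in domains with several obstacles. *Inverse Problems* 20:1497–1516, 2004.

[11] V. Guillemin and D. Kazhdan. Some inverse spectral results for negatively curved 2-manifolds. *Topology* 19:301–312, 1980.

[12] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[13] J. Ilmavirta and M. Salo. Broken ray transform on a Riemann surface with a convex obstacle. *Comm. Anal. Geom.* 24:379–408, 2016.

[14] A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS* 51:137–173, 1980.

[15] M. Lassas, L. Päivärinta and E. Saksman. Inverse scattering problem for a two dimensional random potential. *Comm. Math. Phys.* 279:669–703, 2008.

[16] A. N. Livšic. Cohomology of dynamical systems. *Math. USSR Izv.* 6:1278–1301, 1972.

[17] R. B. Melrose and J. Sjöstrand. Singularities of boundary value problems I, II. *Comm. Pure Appl. Math.* 31:593–617, 1978, and 35:129–168, 1982.

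[18] Rakesh and W. W. Symes. Uniqueness for an inverse problem for the wave equation. *Comm. Partial Differential Equations* 13:87–96, 1988.

[19] K. Sigmund. On the space of invariant measures for hyperbolic flows. *Amer. J. Math.* 94:31–37, 1972.

[20] Ya. G. Sinai. Dynamical systems with elastic reflections. *Russian Math. Surveys* 25:137–189, 1970.

[21] M. Sirlanci, S. E. Luczak and I. G. Rosen. Estimation of the distribution of random parameters in discrete time abstract parabolic systems with unbounded input and output: approximation and convergence. arXiv:1807.04904, 2018.
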